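\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\Rl}{\operatorname{Re}}
\begin{document}
\title{Amplitude Threshold for Synchrony in a Weakly Coupled\\ Integrate-and-Fire Network with Two Periodic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when two periodic inputs synchronize an infinite all-to-all network of identical, noise-free leaky integrate-and-fire neurons.
The synapses are excitatory, with total weight $W$ and nonzero rise and decay times.
The unforced asynchronous state, with firing period $T$, is assumed to be linearly stable; we give this condition in closed form.
If the recurrent input is replaced by a constant, arbitrarily weak resonant inputs can synchronize the neurons.
We keep the recurrent input exactly and prove the following.
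(1) Every input of $C^9$ norm at most $cW$, periodic or not, has a stable asynchronous response, with no arithmetic condition on its frequencies. For small $W$, this response attracts every initial density of finite entropy.
(2) For small $W$ and two sinusoids with no resonance of order below $n$, the same holds up to the amplitude $cW^{1/n}$, and the firing rate has no plateau as a function of the bias.
(3) The exponent is sharp. At a lowest resonance $q/T=k_1/T_1+k_2/T_2$ of order $n=|k_1|+|k_2|$, small amplitudes above $CW^{1/n}$ collapse the network into at most $q$ clusters for an interval of biases. Here $T_1/T_2$ is irrational and, for given ratios of the three periods, at most finitely many values of $T$ are excluded.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
A leaky integrate-and-fire neuron can lock its spikes to a periodic or quasiperiodic input~\cite{Knight,KHR,Tiesinga}.
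Locking occurs in Arnold tongues, which extend down to zero amplitude.
For sinusoidal forcing of amplitude $\epsilon$, a tongue of order $n$ typically has a width proportional to $\epsilon^n$~\cite{Arnold}.
Thus an arbitrarily weak, well tuned input synchronizes a population of uncoupled identical neurons.

Hashizume and Araki~\cite{HA} asked how the synaptic weights and the input periods together decide synchrony in a network that receives a bottom-up and a top-down periodic input.
They represented the recurrent input by a constant effective input and derived a self-consistent equation for a common firing period.
As they noted, this approach says nothing about stability.
It also omits the oscillating part of the recurrent input, which becomes important when the neurons begin to fire together.

Without external inputs, the asynchronous state of an excitatory network is linearly stable for suitably slow synapses~\cite{AvV,vV}, and its linear response is known~\cite{Gerstner}.
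However, its $j$th mode is damped only at a rate of order $j^{-2}$~\cite{CPT,OPT}.
There is no spectral gap, so the usual persistence theorems do not apply.
Nonlinear convergence theorems are available for unforced networks with instantaneous pulses~\cite{MS,CDRZ} or with noise~\cite{CCP,N1,N2}.
Forced populations have been analyzed for the Kuramoto model, which has a low-dimensional reduction~\cite{Antonsen,CS}.
Two related effects have also been reported.
Neurons in a self-sustained collective oscillation appear not to lock to it~\cite{MP}, and inhibitory feedback can cancel shared input fluctuations~\cite{Renart}.

How strong, then, must two periodic inputs be to synchronize such a network?
The purpose of this study is to answer this question for the infinite, noise-free network with weak and sufficiently slow excitation.
We show that the recurrent input cancels the resonant part of the forcing, so that a nondegenerate tongue of order $n$ begins only at an amplitude of order $W^{1/n}$.
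On both sides of this threshold, the results hold for every initial density of finite entropy.
Unlike Ref.~\cite{HA}, we use synapses of finite duration and smooth inputs, and synchrony means that finite fractions of the neurons come to fire simultaneously.

The proofs use several known ideas.
We take the population spike count as the time variable, as in Ref.~\cite{CDRZ}.
We avoid a loss of derivatives by using the Schwarzian derivative, as Herman did for circle maps~\cite{Herman}.
We compare solutions by relative entropy, a standard tool for noisy networks~\cite{CCP}, although here the dissipation comes from the synapses alone.

In section \ref{sec2}, we treat the network without external inputs and invert its linearization.
In section \ref{sec3}, we reduce a single neuron with two periodic inputs to a normal form.
In section \ref{sec4}, we combine these results.
Theorem~\ref{th1} gives the asynchronous response to general inputs, and Theorem~\ref{th2} gives the threshold for two sinusoids.

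\section{Mean field equations and the unforced network}\label{sec2}
We measure time in units of the membrane time constant and write $\partial$ for the derivative.
Each membrane potential obeys
\begin{equation}
\dot V=-V+X(t),\qquad X=I+J(t)+Ws(t),\label{neuron}
\end{equation}
and is reset to $0$ when it reaches $1$.
Here $I$ is a constant, $J$ is the external input, and $W>0$ is the total synaptic weight.
The synaptic variable is driven by the population firing rate $r$:
\begin{equation}
P(\partial)s=r,\qquad P(\lambda)=(1+\tau_1\lambda)(1+\tau_2\lambda),\qquad \tau_1,\tau_2>0.\label{synapse}
\end{equation}
The probability density $\rho$ of the potentials on $[0,1]$ satisfies
\begin{equation}
\partial_t\rho+\partial_V[(X-V)\rho]=0,\qquad r=(X-1)\rho(t,1)=X\rho(t,0).\label{density}
\end{equation}
This is the model of Abbott and van Vreeswijk~\cite{AvV}.

A \emph{solution} is a density transported by Eq.~(\ref{neuron}) with $X>1$, together with its flux $r\in L^1_{\rm loc}$ and a solution $s$ of Eq.~(\ref{synapse}).
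Over a short time, $\int_0^tr$ is the initial mass above the level $1-\int_0^te^{t'}(X-1)\,dt'$.
Hence the integrated form of Eq.~(\ref{synapse}) is an ordinary differential system with a continuous right side.
Solutions therefore exist as long as $X-1$ stays positive and bounded.

For $J=0$, the asynchronous state with firing period $T$ is
\begin{equation}
r=s=\nu\equiv\frac1T,\qquad X=X_0\equiv\frac1{1-e^{-T}},\qquad \rho=\rho_0\equiv\frac{\nu}{X_0-V}.
\end{equation}
We use $T$ as the parameter and set $I=X_0-W\nu$ throughout.

We call an initial state \emph{admissible} if $\int\rho\log\rho\,dV<\infty$, $s\ge0$, and $s+\tau_1\dot s\ge0$.
The last two inequalities hold for any sum of past synaptic pulses, and they persist in time.
Consider such a state with $W$ and $\sup|J|$ small, so that $X\ge I+J>1$.
The mean potential $\bar V\in[0,1]$ obeys
\begin{equation}
(1+\partial)\bar V=X-r,\label{mean}
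\end{equation}
which gives $[P(\partial)-W]s=I+J-(1+\partial)\bar V$.
The roots of $P-W$ have negative real parts.
Thus the solution exists for all $t\ge0$, and
\begin{equation}
|s(t)|\le C\quad\text{for all large }t,\label{apriori}
\end{equation}
with $C$ independent of $W$ and of the initial state.
The entropy is finite at each finite time, because the flow is bi-Lipschitz on the circle obtained by identifying $0$ and $1$.

We now put
\[
Q(\lambda)=(1+\lambda)P(\lambda)=1+b_1\lambda+b_2\lambda^2+b_3\lambda^3 .
\]
The characteristic function of the asynchronous state, which is derived again in section \ref{sec4}, is
\begin{equation}
\chi(\lambda)=\frac{1-e^{-\lambda T}}{\lambda}-\frac{W\nu}{X_0}\,\frac{e^T-e^{-\lambda T}}{Q(\lambda)}.\label{chi}
\end{equation}
We define
\[
\kappa=2(\cosh T-1),\quad g=W\kappa\nu^2,\quad
\omega_*^2=\frac{b_1-W\nu\sinh T}{b_3},\quad
B(\omega)=b_2\omega-\frac1\omega+\frac{gT}2\cot\frac{\omega T}2,
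\]
and consider the condition
\begin{equation}
g<1,\qquad 0<\omega_*^2<(2\pi/T)^2,\qquad B(\omega_*)>0,\label{S}
\end{equation}
where $\omega_*$ is the positive root.
Since $b_1b_2>b_3$, it holds for all small $W\ge0$ if the synapses are slow in the sense that
\begin{equation}
\frac{1+\tau_1+\tau_2}{\tau_1\tau_2}<\Big(\frac{2\pi}T\Big)^2.\label{S0}
\end{equation}

\begin{lemma}\label{lem1}
For $W>0$, the function $\chi$ has no zero with $\Rl\lambda\ge0$ if and only if Eq.~(\ref{S}) holds.
\end{lemma}

\begin{proof}
We have $\chi(0)=T(1-g)$, and $\chi>0$ for large real $\lambda$.
Thus $g<1$ is necessary, and we assume it.
At the points $2\pi ij/T$ with $j\in\mathbb Z$, $\chi$ does not vanish.
Elsewhere $\chi Q=(1-e^{-\lambda T})Z$, where
\[
Z(\lambda)=b_3(\lambda^2+\omega_*^2)+b_2\lambda+\frac1\lambda-\frac{gT}2\coth\frac{\lambda T}2,\qquad
Z(i\omega)=b_3(\omega_*^2-\omega^2)+iB(\omega).
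\]
The residue of $Z$ at $2\pi ij/T$ is $1-g$ for $j=0$ and $-g$ otherwise.

Follow the imaginary axis from $0$ to $i\infty$, passing to the right of the poles, and let $\Phi$ be the increase of $\arg Z$.
On the large semicircles $|\lambda|=(2j+1)\pi/T$, we have $Z\sim b_3\lambda^2$.
If there is no zero on the axis, the right half-plane therefore contains $1-\Phi/\pi$ zeros.
The argument starts at $0$ and turns to $-\pi/2$ around the origin.
Each pole below $\omega_*$ adds one clockwise turn.
The curve enters the left half-plane for good at $\omega_*$, or at once if $\omega_*^2\le0$.
Thus $\Phi=\pi$ under Eq.~(\ref{S}).
In every other case, either $Z(i\omega_*)=0$ or $\Phi\le-\pi$.
\end{proof}

From now on, $T,\tau_1,\tau_2$ are fixed, and $W>0$ belongs to a compact subset of $[0,\infty)$ on which Eq.~(\ref{S}) holds.
This set may contain $0$.
The positive constants $c,C$ and those in $O(\cdot)$ are \emph{independent of $W$}.
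We write $\|\cdot\|_\alpha$ for the norm of the space $C^\alpha(\mathbb R)$ of bounded H\"older functions, and $O_\alpha$ for an estimate in this norm.
The operator $\chi(\partial)$ is the convolution whose Laplace transform is Eq.~(\ref{chi}).

\begin{lemma}\label{lem2}
(i) The operator $\chi(\partial)$ has a right inverse from $C^{7/2}$ to $C^{1/2}$ of norm at most $C/W$.
On bounded sets, this inverse is continuous for locally uniform convergence.

(ii) The function $1/(\chi Q)$ is bounded on $\Rl\lambda\ge0$, uniformly for $W$ bounded away from $0$.
\end{lemma}

\begin{proof}
Put $\zeta=W\nu\lambda/(X_0Q)$ and $m=(1-\zeta)/(1-e^T\zeta)$.
Then
\begin{equation}
\lambda\chi=(1-e^T\zeta)(1-e^{-\lambda T}m).\label{factor}
\end{equation}
For $\lambda=i\omega$, a direct calculation gives
\[
|1-e^T\zeta|^2-|1-\zeta|^2=\frac{2Te^Tb_3}{W}\,|\zeta|^2(\omega^2-\omega_*^2).
\]
Choose $\omega_1$ with $\max\omega_*<\omega_1<2\pi/T$.
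For $|\omega|\ge\omega_1$, we obtain
\[
|1-e^T\zeta|\ge c,\qquad |m|\le e^{-cW/\omega^2},\qquad |dm/d\omega|\le CW/|\omega|^3 .
\]

Let $\varphi_0$ be smooth, equal to $1$ on $|\omega|\le\omega_1$, and compactly supported in $|\omega|<2\pi/T$.
For $j\ge1$, put $\varphi_j(\omega)=\varphi_0(2^{-j}\omega)-\varphi_0(2^{1-j}\omega)$.
On the support of $\varphi_0$, $\chi(i\omega)$ has no zero, even for $W=0$.
Thus the kernel of $\varphi_0/\chi$ has $L^1$ norm at most $C$.
For $j\ge1$, we expand
\[
\frac{\varphi_j}{\chi}=\sum_{l\ge0}e^{-il\omega T}f_{jl},\qquad f_{jl}=\frac{i\omega\,\varphi_j\,m^l}{1-e^T\zeta}.
\]
The kernel of $f_{jl}$ has $L^1$ norm at most
\[
C\|f_{jl}\|_{L^2}^{1/2}\|f_{jl}'\|_{L^2}^{1/2}\le C2^j\exp(-clW4^{-j}).
\]
Summing over $l$, the kernel of $\varphi_j/\chi$ has $L^1$ norm at most $C8^j/W$.

For noninteger $\alpha$, the norm $\|f\|_\alpha$ is equivalent to the supremum over $j$ of $2^{j\alpha}$ times the sup norm of the $j$th dyadic block of $f$~\cite{Stein}.
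This proves the bound in (i).
On bounded sets, the inverse is a uniformly convergent sum of convolutions with $L^1$ kernels, which proves the continuity.

For large $|\lambda|$, we have $\log m=c_0W\lambda^{-2}+O(|\lambda|^{-3})$ with $c_0>0$.
Treating $0\le\Rl\lambda\le1$ and $\Rl\lambda\ge1$ separately, we find $|e^{-\lambda T}m|\le1-cW|\lambda|^{-2}$ there.
Equation (\ref{factor}) and Lemma~\ref{lem1} then give (ii).
\end{proof}

\section{A single neuron with two periodic inputs}\label{sec3}
Let $X>1$ be given, and let $u$ solve $\dot u+u=X$.
On the whole line we take the bounded solution.
A neuron reset at time $t'$ has the potential $V=u(t)-e^{t'-t}u(t')$ until its next spike.
Thus a neuron that fires at $t$ fired previously at the time $F(t)$ determined by
\begin{equation}
e^{F}u(F)=e^t[u(t)-1],\qquad \dot F=e^{t-F}\,\frac{X(t)-1}{X(F)}.\label{F}
\end{equation}
A function $r\ge0$ is the firing rate of a population of these neurons exactly when
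\begin{equation}
\int_{F(t)}^t r=1.\label{count}
\end{equation}
With $V$ and $t'$ related as above, the density is then
\begin{equation}
\rho(t,V)=e^{t-t'}r(t')/X(t'),\qquad F(t)\le t'\le t.\label{rho}
\end{equation}

We write $u^\circ$ and $F^\circ$ for the case $X=X_0+J$, in which the recurrent input is frozen at the constant $W\nu$.
At a resonance, Eq.~(\ref{count}) generally has no smooth positive solution in this case.
We measure the failure of a trial rate $r^\circ$ by its defect
\[
\Delta(t)=\int_{F^\circ(t)}^tr^\circ-1 .
\]
We call $J$ \emph{$\eta$-screenable} if there is an $r^\circ$ such that
\begin{equation}
\|J\|_9\le\eta,\qquad\|r^\circ-\nu\|_9\le\eta,\qquad\|\Delta\|_9\le\eta W.\label{screen}
\end{equation}
The choice $r^\circ=\nu$ shows that, for small $\eta$, every $J$ with $\|J\|_9\le c\eta W$ is $\eta$-screenable.

A better choice is possible for two sinusoids,
\begin{equation}
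J(t)=d+\epsilon\Big[p\cos\Big(\frac{2\pi t}{T_1}+\theta_1\Big)+(1-p)\cos\Big(\frac{2\pi t}{T_2}+\theta_2\Big)\Big].\label{two}
\end{equation}
Here $p\in(0,1)$ is a fixed balance of the inputs and $d$ is a small bias.
A \emph{resonance of order $|k_1|+|k_2|$} is a relation
\begin{equation}
\frac{k_1}{T_1}+\frac{k_2}{T_2}=\frac qT,\qquad k_1,k_2\in\mathbb Z,\quad q\in\{1,2,\dots\}.\label{res}
\end{equation}
In statements about Eq.~(\ref{two}), the constants may also depend on $n,p,T_1,T_2$.

\begin{lemma}\label{lem3}
Let $n\ge1$, and suppose that there is no resonance of order below $n$.

(i) For $|d|\le\epsilon\le c$, the input (\ref{two}) is $\eta$-screenable with $\eta=C(\epsilon+\epsilon^n/W)$.
The constants are locally uniform in $T_1,T_2$.

(ii) Suppose also that $T_1/T_2$ is irrational and that Eq.~(\ref{res}) holds with order $n$.
Then there are a bias $d_*=O(\epsilon^2)$ and a change of clock $y=t+O_2(\epsilon)$ such that, for $d=d_*$, the map $F^\circ$ becomes
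\begin{equation}
y\mapsto y-T+A\epsilon^n\sin(2\pi q\nu y+\theta)+O_1(\epsilon^{n+1}),\label{normal}
\end{equation}
with constants $A\ge0$ and $\theta$.

(iii) For fixed $T/T_1$ and $T/T_2$ as in (ii), we have $A>0$ for all but finitely many $T>0$.
If $n=1$, there is no exception.
\end{lemma}

\begin{proof}
We regard all functions as functions of the two input phases.
A trigonometric polynomial has degree at most $j$ if its modes satisfy $|k_1|+|k_2|\le j$.
Write $d=\epsilon d_1$.
By the implicit function theorem, $F^\circ(t)-t+T$ is smooth in the phases and the parameters.
By induction in Eq.~(\ref{F}), its coefficient of $\epsilon^j$ has degree at most $j$.

Put $r^\circ=\nu+\sum_j\epsilon^jr_j$, with $r_j$ of degree at most $j$.
The coefficient of $\epsilon^j$ in $\Delta$ is
\[
\int_{t-T}^tr_j-E_j,
\]
where $E_j$ has degree at most $j$ and is determined by $r_1,\dots,r_{j-1}$.
The integral multiplies a mode of frequency $\omega$ by $(1-e^{-i\omega T})/(i\omega)$.
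This factor vanishes only at resonances; in particular, it equals $T$ at $\omega=0$.
Thus we can cancel all coefficients with $j<n$, and Taylor's theorem gives (i).

In (ii), the pairs $(k_1,k_2)$ for which $k_1T/T_1+k_2T/T_2$ is an integer form a group that embeds in $\mathbb Z$.
Hence $\pm(k_1,k_2)$ are the only resonant modes of degree at most $n$.
Now take $d=\sum_{j\le n}\epsilon^jd_j$.
The number $d_j$ contributes $\nu(e^T-1)d_j/X_0$ to $E_j$, and we choose it so that $E_j$ has mean zero.
This gives $d_1=0$.
We can then choose $r_1,\dots,r_n$ with mean zero so that only the two resonant modes remain up to order $n$.
Their primitives are trigonometric polynomials, and we define $y$ by $\dot y=Tr^\circ$.
The identity $y\circ F^\circ=y-T-T\Delta$ gives Eq.~(\ref{normal}).

For (iii), change the signs of the input frequencies so that $k_1,k_2\ge0$, and write $u^\circ=X_0(1+h)$.
A product of total order $n$ reaches the mode $(k_1,k_2)$ only if each factor of order $j$ carries a mode with nonnegative entries of sum $j$.
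We may therefore replace $h$ by $h_1+h_2$, where $h_1,h_2$ are its modes $(1,0)$ and $(0,1)$, and calculate with formal power series.
The number $A$ is a positive multiple of $|A_0|$, where $A_0$ is the coefficient of $h_1^{k_1}h_2^{k_2}$ left after the other monomials of degree at most $n$ are removed.
To this order, the required change of clock is unique up to the resonant monomial, which does not affect $A_0$.
So we may perform it in two steps.

First take $y_0=t+\log(1+h)$.
By Eq.~(\ref{F}), the map becomes
\[
y_0\mapsto y_0-T+\log\Big(1+\gamma\,\frac h{1+h}\Big),\qquad\gamma=e^T-1 .
\]
For fixed period ratios, the divisors $1-e^{-i\omega T}$ are constants and each derivative brings a factor $1/T$.
Thus $A_0$ is a polynomial in $\gamma$ and $1/T$.
The second change of clock is $O(\gamma)$, so it alters the resonant coefficient only by $O(\gamma^2)$.
The term linear in $\gamma$ therefore comes from $h/(1+h)$, expanded as a function of $y_0$.
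By Lagrange's inversion formula, its part of degree $n$ with the largest number of derivatives is $(-\partial)^{n-1}h^n/n!$.
Hence the coefficient of $\gamma T^{1-n}$ in $A_0$ is
\[
\frac{(-2\pi iq)^{n-1}}{k_1!\,k_2!}\ne0 .
\]
A nonzero polynomial in $e^T$ and $1/T$ has finitely many zeros with $T>0$.
For $n=1$, we simply have $A_0=\gamma$.
\end{proof}

\section{Onset of synchrony in the driven network}\label{sec4}
We now restore the recurrent input.
Its effect can be seen in an exact solution.
If $J$ has period $T$ and mean zero, then
\begin{equation}
r=\nu-P(\partial)J/W\label{exact}
\end{equation}
gives $X\equiv X_0$ and satisfies Eq.~(\ref{count}).
The network cancels the resonant input completely, provided that this rate is nonnegative.

We first extend this cancellation to all screenable inputs.
We call a solution on the whole time axis \emph{$\eta$-regular} if $\|r-\nu\|_3+\|X-X_0\|_3\le\eta$.
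For small $\eta$, Eqs.~(\ref{F}) and (\ref{rho}) then give $F=t-T+O_1(\eta)$ and $\rho=\rho_0+O(\eta)$ in $C^2(\mathbb R\times[0,1])$.
Such a solution is asynchronous.
Indeed, the mass between two neurons is conserved and the density is bounded, so their distance cannot tend to zero.

\begin{proposition}\label{pr1}
Assume Eq.~(\ref{S}).
If $J$ is $\eta$-screenable and $\eta\le c$, then there is a $C\eta$-regular solution.
\end{proposition}

\begin{proof}
\emph{Step 1: the spike count as time.}
Let $y(t)=T\int_0^tr^\circ$.
For a small $a\in C^{7/2}$, define
\[
z(x)=\int_0^x(1+a),\qquad t(x)=y^{-1}(z(x)),\qquad r(t(x))=\frac\nu{t'(x)}=\frac{r^\circ(t(x))}{1+a(x)} .
\]
In this proof, primes denote derivatives.
The integral of $r$ from $t(x-T)$ to $t(x)$ equals $1$.
Let $s$ be the bounded solution of Eq.~(\ref{synapse}).
Then $u=u^\circ+v$, where
\begin{equation}
Q(\partial)v=W(r-\nu),\qquad \|v\|_{13/2}\le CW(\eta+\|a\|_{7/2}).\label{v}
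\end{equation}
By Eq.~(\ref{count}), we have a solution if $F(t(x))=t(x-T)$.

For $i=0,1$, define $\phi_i(t)$ by $e^{\phi_i}[u^\circ(\phi_i)-i]=e^t[u(t)-i]$.
Then $F=\phi_0^{-1}\circ F^\circ\circ\phi_1$.
Since $y\circ F^\circ=y-T-T\Delta$, the equation to be solved is
\begin{equation}
\Psi_1(z(x))=\Psi_0(z(x-T))+T,\label{goal}
\end{equation}
where $\Psi_0=y\circ\phi_0\circ y^{-1}$ and $\Psi_1=(y-T\Delta)\circ\phi_1\circ y^{-1}$.

As a function of the two variables $t$ and $v$, $\phi_i$ equals $t+\log[1+v/(X_0-i)]$ up to an error that is $O(\eta)$ in $C^9$ and vanishes at $v=0$.
With Eqs.~(\ref{screen}) and (\ref{v}), this gives
\begin{equation}
\Psi_i=\mathrm{id}+\frac{v\circ y^{-1}}{X_0-i}+O_{13/2}(\mathcal R),\qquad \mathcal R=W(\eta+\|a\|_{7/2}^2).\label{Psi}
\end{equation}

\emph{Step 2: recovery of three derivatives.}
Let $\mathcal Sz=z'''/z'-\frac32(z''/z')^2$ be the Schwarzian derivative, and put
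\[
\mathcal M[z]=\mathcal Sz+3z''/z'+3(z'-1)+z,\qquad \mu=\mathcal M[z]'-1 .
\]
Then $\mu=(1+\partial)^3a+O_{1/2}(\|a\|_{7/2}^2)$.
By the inverse function theorem, $a\mapsto\mu$ is a diffeomorphism between neighborhoods of zero in $C^{7/2}$ and $C^{1/2}$.
We take $\mu$ as the unknown.

The chain rule for $\mathcal S$ gives $\mathcal M[\Psi_i\circ z]=\mathcal M[z]+K_i$, where
\[
K_i=(\mathcal S\Psi_i)(z)\,z'^2+3\frac{\Psi_i''(z)}{\Psi_i'(z)}\,z'+3[\Psi_i'(z)-1]z'+\Psi_i(z)-z .
\]
No derivative of $a$ appears in $K_i$.
Hence Eq.~(\ref{Psi}) yields
\[
K_i=\frac{[(1+\partial)^3v](t(x))}{X_0-i}+O_{7/2}(\mathcal R).
\]

Let $\mathsf A$ be the companion matrix of $Q$, whose eigenvalues are negative, and let $\mathsf b=(0,0,1/b_3)$.
By Eq.~(\ref{v}), the vector $Y(x)=(v,\dot v,\ddot v)(t(x))$ satisfies
\[
Y'=t'\mathsf AY+W\nu(1-t')\mathsf b=\mathsf AY-W\nu a\,\mathsf b+O_{7/2}(\mathcal R).
\]
Therefore $(\partial^jv)(t(x))=-W\nu\,\partial^jQ(\partial)^{-1}a+O_{7/2}(\mathcal R)$ for $j\le2$.
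Equation (\ref{v}) extends this to $j=3$.
Since $Q(\partial)^{-1}$ maps $C^{1/2}$ to $C^{7/2}$, we obtain
\[
K_i=-\frac{W\nu}{X_0-i}\,Q(\partial)^{-1}\mu+O_{7/2}(\mathcal R).
\]
Recall that $X_0-1=e^{-T}X_0$.
Applying $\mathcal M$ to the two sides of Eq.~(\ref{goal}) and subtracting, we get
\begin{equation}
\int_{x-T}^x\mu+K_1(x)-K_0(x-T)=\chi(\partial)\mu-R(\mu),\qquad
\|R(\mu)\|_{7/2}\le CW(\eta+\|\mu\|_{1/2}^2).\label{semilinear}
\end{equation}

\emph{Step 3: the fixed point.}
By Lemma~\ref{lem2}(i), the map $\mu\mapsto\chi(\partial)^{-1}R(\mu)$ preserves a ball $\|\mu\|_{1/2}\le C\eta$ when $\eta$ is small.
This ball is convex, and it is compact for locally uniform convergence.
The map is continuous in that topology.
Indeed, if $\mu_j\to\mu$, every local limit of the corresponding $a_j$ lies in the same small ball and corresponds to $\mu$, so $a_j\to a$ in $C^3_{\rm loc}$.
The formulas above then give $R(\mu_j)\to R(\mu)$ locally uniformly, and Lemma~\ref{lem2}(i) applies.
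The Schauder--Tychonoff theorem gives a fixed point.

At this fixed point, the two sides of Eq.~(\ref{goal}) have the same image under $\mathcal M$.
Their derivatives are $1+O_2(\eta)$, and their difference $f$ is bounded.
Thus $\|f\|_3\le C\|(1+\partial)^3f\|_0\le C\eta\|f\|_3$, so that $f=0$.
We have obtained a solution with $\|r-\nu\|_{7/2}+\|X-X_0\|_{7/2}\le C\eta$.
\end{proof}

Next we compare a regular solution, marked by a star, with another solution, which need not be smooth.
We write
\[
\xi=X-X^*,\qquad \delta\rho=\rho-\rho^*,\qquad\delta r=r-r^*,\qquad H=\int_0^1\rho\log\frac{\rho}{\rho^*}\,dV .
\]
Pinsker's inequality gives $\|\delta\rho\|_{L^1}^2\le2H$.

\begin{proposition}\label{pr2}
Assume Eq.~(\ref{S}), and let the starred solution be $\eta$-regular for the input $J$, with $\eta\le c$.
Consider a solution of finite entropy on $[0,t_1]$ for the input $J+d'$, where $d'$ is constant.
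Suppose that $|\xi|+W\|\delta\rho\|_{L^1}\le\eta$ on this interval.
Then, for $t\le t_1$,
\begin{equation}
WH(t)+\xi(t)^2+\dot\xi(t)^2+\int_0^t(\xi^2+\dot\xi^2)\le CD^2,\label{energy}
\end{equation}
where $D^2=WH(0)+\xi(0)^2+\dot\xi(0)^2+d'^2(1+t_1)$ and $C$ is independent of $t_1$.
\end{proposition}

\begin{proof}
Let $\dot w+w=\xi$ with $w(0)=0$, so that
\begin{equation}
Q(\partial)w=W\delta r+d' .\label{Qw}
\end{equation}
Put $\mathbf w=(w,\dot w,\ddot w)$ and $L=\|\mathbf w\|_{L^2(0,t)}$.
By Eq.~(\ref{mean}), the quantity $[P(\partial)-W]w+W\int V\delta\rho\,dV-d'$ is annihilated by $1+\partial$.
Hence
\begin{equation}
|[P(\partial)-W]w|\le C(W\sqrt H+D).\label{E1}
\end{equation}

\emph{Step 1: the entropy balance.}
Let $\ell=\partial_V\log\rho^*$, $[\ell]=\ell(t,1)-\ell(t,0)$, and $\Theta(X)=\log[X/(X-1)]$.
Follow a neuron of the unstarred solution.
Between spikes, $\log(\rho/\rho^*)$ changes at the rate $-\xi\ell$, and $\ell$ changes at the rate $\ell+\xi\partial_V\ell$.
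At a spike, they jump by $\Theta(X^*)-\Theta(X)$ and $-[\ell]$, respectively.
With $\beta=\int\ell\,\delta\rho\,dV$, averaging over the neurons gives
\[
\dot H=r[\Theta(X^*)-\Theta(X)]-\xi\!\int\!\ell\rho\,dV,\qquad
\dot\beta=\beta+\xi\!\int\!\rho\,\partial_V\ell\,dV-[\ell]\delta r .
\]
Moreover, $\int\ell\rho^*dV=-r^*\Theta'(X^*)$ by Eq.~(\ref{density}).
Putting $\Gamma=\Theta(X^*)-\Theta(X)-[\ell]w$, we obtain the exact identity
\begin{equation}
\frac d{dt}(H+w\beta)=\Gamma\delta r+r^*[\Theta(X^*)-\Theta(X)+\Theta'(X^*)\xi]+w\xi\!\int\!\rho\,\partial_V\ell\,dV.\label{identity}
\end{equation}

In the stationary state, $\ell=1/(X_0-V)$, and
\[
-\Theta'(X_0)=[\ell]=\kappa,\qquad \tfrac\nu2\Theta''(X_0)=\int\rho_0\,\partial_V\ell\,dV=\kappa\nu\sinh T .
\]
Our hypotheses therefore give
\[
\Gamma=\kappa\dot w+O(\eta)(|w|+|\dot w|),\qquad\dot\Gamma=\kappa\ddot w+O(\eta|\mathbf w|).
\]
After multiplication by $W$, the last two terms of Eq.~(\ref{identity}) add up to $-W\kappa\nu\sinh T\,\xi\dot w+O(\eta|\mathbf w|^2)$.
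In the first term we use Eq.~(\ref{Qw}) and $\Gamma\dddot w=\partial(\Gamma\ddot w)-\dot\Gamma\ddot w$.
The result is
\begin{multline*}
\frac d{dt}\Big\{WH+Ww\beta-b_3\Gamma\ddot w-\frac\kappa2\big[(1-W\nu\sinh T)w^2+b_2\dot w^2\big]\Big\}\\
=-\kappa b_3(\ddot w^2-\omega_*^2\dot w^2)+O(\eta|\mathbf w|^2+|d'||\mathbf w|).
\end{multline*}
We integrate, and bound $\beta$ by Pinsker's inequality and the boundary value of $\ddot w$ by Eq.~(\ref{E1}).
This yields
\begin{equation}
\tfrac12WH(t)+\kappa b_3\int_0^t(\ddot w^2-\omega_*^2\dot w^2)\le C\big[w(t)^2+\dot w(t)^2+\eta L^2+DL+D^2\big].\label{E2}
\end{equation}
Since $w(t)^2+\dot w(t)^2\le C(D^2+L^2)$, Eqs.~(\ref{E1}) and (\ref{E2}) imply
\begin{equation}
WH(t)+|\mathbf w(t)|^2\le C(D^2+L^2).\label{E3}
\end{equation}
By Gronwall's inequality, the proposition holds for $t\le4T$.
It remains to prove $L\le CD$ for later times.
For this purpose we need to control the frequencies below $\omega_*$ in Eq.~(\ref{E2}).

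\emph{Step 2: an approximate linear equation.}
Let $t\ge3T$, and let $M(t)$ be the supremum of $|w|+|\dot w|$ on $[t-2T,t]$.
By Sobolev's inequality, the suprema $M_j$ of $M$ over consecutive unit intervals in $[3T,t]$ satisfy $\sum M_j^2\le CL^2$.
Using $u=u^*+w$ in Eq.~(\ref{F}), we find
\[
F-F^*=[e^Tw(t)-w(t-T)]/X_0+O(\eta M).
\]
Equation (\ref{count}) for the two solutions gives $\int_{F^*}^t\delta r=\int_{F^*}^Fr$.
Let $\mathcal L=(\chi Q)(\partial)$, that is,
\[
\mathcal Lw=\int_{t-T}^tQ(\partial)w-\frac{W\nu}{X_0}[e^Tw(t)-w(t-T)].
\]
Combining these relations with Eq.~(\ref{Qw}), we obtain
\begin{equation}
\mathcal Lw=O(|d'|+\eta M)+W\int_{F^*}^F(r-\nu)+\int_{t-T}^{F^*}Q(\partial)w.\label{approx}
\end{equation}

By Eq.~(\ref{rho}), $W\int_{F(t)}^t|r-\nu|\le W\|\rho-\rho_0\|_{L^1}+C\eta\le C\eta$ for $t\ge2T$.
Also $|F-F^*|\le CM$ and $\dot F^*\ge1/2$.
By Fubini's theorem, the second term on the right of Eq.~(\ref{approx}) thus has $L^1$ norm at most $C\eta M_j$ on the $j$th unit interval.

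In the last term, the interval of integration has length $O(\eta)$.
The integrals of $w,\dot w,\ddot w$ over it therefore have $L^2$ norms $O(\eta L)$.
For the third derivative we write
\[
\int_{t-T}^{F^*}\dddot w=\frac d{dt}\int_{t-T}^{F^*}\ddot w+(1-\dot F^*)\ddot w(F^*),
\]
whose last term also has $L^2$ norm $O(\eta L)$.

Let $\tilde w$ be $w$ multiplied by a smooth cutoff that is $0$ for $t\le0$ and $1$ for $t\ge T$.
For $t\le3T$, we have $|\mathcal L\tilde w|\le CD$.
The causal operator $(1+\partial)^{-1}$ maps derivatives of $L^2$ functions into $L^2$.
It does the same for functions whose $L^1$ norms on unit intervals are square summable.
Consequently,
\begin{equation}
\mathcal L\tilde w=(1+\partial)f,\qquad\|f\|_{L^2(0,t)}\le C(\eta L+D),\label{low}
\end{equation}
with $f=0$ at negative times.

\emph{Step 3: small $W$.}
Put $\bar w(t)=\int_{t-T}^t\tilde w$.
By Eq.~(\ref{low}), $Q(\partial)\bar w$ equals $(1+\partial)f$ plus a term of $L^2$ norm $O(WL)$.
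Since $Q$ is a cubic with negative roots,
\[
\|\bar w\|_{H^2(0,t)}\le C[(\eta+W)L+D].
\]
On a window of length $T$, Wirtinger's inequality, applied after subtracting an affine function, gives
\[
\|\psi\|_{L^2}\le\frac T{2\pi}\|\dot\psi\|_{L^2}+C\Big(\Big|\int_{t-T}^t\psi\Big|+|\psi(t)-\psi(t-T)|\Big).
\]
For $\psi=\tilde w$ and $\psi=\partial\tilde w$, the correction terms are values of $\bar w$ and its first two derivatives.
We take the $L^2$ norm over the position of the window, and bound the first and last windows by $S=\sup_{[0,t]}|\mathbf w|$.
In $L^2(0,t)$ we get
\[
\|w\|\le\frac T{2\pi}\|\dot w\|+E,\qquad\|\dot w\|\le\frac T{2\pi}\|\ddot w\|+E,\qquad E=C[(\eta+W)L+D+S].
\]
Since $\omega_*T<2\pi$, the integral in Eq.~(\ref{E2}) is at least $cL^2-C(D^2+S^2)$ when $\eta+W$ is small.
The roots of $P-W$ have negative real parts, so Eq.~(\ref{E1}) gives $S\le C(W\sup\sqrt H+D)$.
Thus
\[
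WH(t)+L^2\le C\Big(W^2\sup_{[0,t]}H+D^2\Big).
\]
For $W$ below a fixed $W_1>0$, taking the supremum in time absorbs the first term on the right.
Hence $L\le CD$.

\emph{Step 4: $W\ge W_1$.}
By Lemma~\ref{lem2}(ii) and the Paley--Wiener theorem, $\mathcal L$ has a bounded causal inverse on $L^2(0,\infty)$.
Equation (\ref{low}) therefore bounds the $L^2(0,t)$ norm of $\psi=(1+\partial)^{-1}\tilde w$ by $C(\eta L+D)$.
Its $H^3$ norm is at most $CL$.
Interpolation on $(-\infty,t]$ gives, for every $\varepsilon>0$,
\[
\|w\|_{H^1(0,t)}\le\varepsilon L+C_\varepsilon(\eta L+D).
\]
Also $w(t)^2+\dot w(t)^2\le CD^2+2L\|w\|_{H^1(0,t)}$.
We insert both bounds in Eq.~(\ref{E2}), and choose first $\varepsilon$ and then $\eta$ small.
Again $L\le CD$, and Eq.~(\ref{E3}) completes the proof.
\end{proof}

We say that a solution \emph{converges} to the starred solution if $\xi\to0$ and $\sup_V|\int_0^V\delta\rho|\to0$ as $t\to\infty$.

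\begin{theorem}\label{th1}
Assume Eq.~(\ref{S}).
There are $\eta_0,W_0,C>0$ with the following properties.
Let $J$ be $\eta$-screenable with $\eta\le\eta_0$; in particular, $J$ may be any input with $\|J\|_9\le cW$.

(i) There is exactly one $C\eta$-regular solution.

(ii) It is asymptotically stable.
If $WH+\xi^2+\dot\xi^2$ is initially small enough, it stays below $C$ times its initial value, and the solution converges to the regular one.

(iii) If $W\le W_0$, every solution with an admissible initial state converges to the regular one.
\end{theorem}

\begin{proof}
Existence is Proposition~\ref{pr1}.
We apply Proposition~\ref{pr2} with $d'=0$ and with its parameter $\eta$ fixed at a small constant.
In (ii), Eq.~(\ref{energy}) gives $|\xi|+W\|\delta\rho\|_{L^1}\le CD$, so the hypothesis of that proposition persists by continuity.
In (iii), Eq.~(\ref{apriori}) gives $|\xi|\le CW$ after a transient, while $\|\delta\rho\|_{L^1}\le2$ always holds.
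The hypothesis is then satisfied however large the entropy is.

In both cases $\xi$ and $\dot\xi$ are bounded and square integrable, so $\xi\to0$.
Since $P(\partial)\xi=W\delta r$ and $r\ge0$, the function $\ddot\xi$ is bounded below.
Thus $\dot\xi\to0$ as well.
It follows that $\int_{t'}^t\delta r\to0$ uniformly for $0\le t-t'\le2T$.
The mass below $V$ is $\int_{t'}^tr$, where $t'$ is the last spike time of the neuron at $V$.
As $\xi\to0$, these times for the two solutions approach each other uniformly in $V$.
This proves convergence.

Finally, take two regular solutions and start the estimate at $t_0\to-\infty$.
The data $D$ stay bounded, so $\xi,\dot\xi\in L^2(\mathbb R)$.
The preceding argument gives $\xi,\dot\xi\to0$ and $\sup_V|\int_0^V\delta\rho|\to0$ as $t\to-\infty$.
The densities are bounded in $C^1$ and bounded below, so $H(t_0)\to0$.
Thus $D\to0$, and Eq.~(\ref{energy}) shows that the solutions coincide.
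\end{proof}

We can now state the condition for synchrony.

\begin{theorem}\label{th2}
Assume Eq.~(\ref{S0}), and let the input be Eq.~(\ref{two}).
Let $n\ge1$, and suppose that there is no resonance of order below $n$.
There are $c,C,W_0>0$ such that the following holds for $0<W\le W_0$ and every admissible initial state.

(a) \emph{Asynchrony.} If $|d|\le\epsilon\le cW^{1/n}$, the solution converges to a regular solution that does not depend on the initial state.
Its rate is a continuous function of the two input phases, and
\[
|r^*-\nu|\le C(\epsilon+\epsilon^n/W)\le\nu/2 .
\]
The mean firing rate is strictly increasing in $d$.
The constants in this part are locally uniform in $T_1,T_2$.

(b) \emph{Synchrony.} Suppose that $T_1/T_2$ is irrational, that Eq.~(\ref{res}) holds with order $n$, and that $T$ is not one of the finitely many exceptions in Lemma~\ref{lem3}(iii).
Let
\[
CW^{1/n}\le\epsilon\le c,\qquad |d-d_*|\le c\epsilon^n ,
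\]
where $d_*=O(\epsilon^2)$ is the bias of Lemma~\ref{lem3}(ii).
Then there are $q$ spike trains, each with mean period exactly $T$, such that every neuron approaches one of them exponentially fast, except for finitely many initial potentials.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem3}(i), Theorem~\ref{th1} applies with $\eta=C(\epsilon+\epsilon^n/W)$.
The rates constructed in Proposition~\ref{pr1} are bounded in $C^{7/2}$.
Compactness and uniqueness therefore show that $r^*(0)$ is a continuous function of $(\theta_1,\theta_2)$.
A time shift only shifts these phases.
Thus $r^*(t)$ is the same function of the phases at time $t$, and it has a time average $\langle r^*\rangle$.

Now compare the regular solutions for two biases that differ by $d'$.
Along an unstarred neuron, $\int_0^V\rho^*$ grows at the rate $r^*+\xi\rho^*$ and drops by $1$ at each spike.
Since $\int\rho_0^2\,dV=\kappa\nu^2$, averaging over the neurons and over time gives
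\[
\langle\delta r\rangle=\Big\langle\xi\int\rho^*\rho\,dV\Big\rangle=\kappa\nu^2\langle\xi\rangle+O(\eta)\langle|\xi|\rangle .
\]
Here $\langle\xi\rangle=d'+W\langle\delta r\rangle$, and Eq.~(\ref{energy}) gives $\langle\xi^2\rangle\le Cd'^2$.
Hence
\[
\frac{\langle\delta r\rangle}{d'}=\frac{\kappa\nu^2}{1-g}+O(\eta)>0 .
\]

(b) By Eq.~(\ref{apriori}), after a transient $X$ differs by $O(W+|d-d_*|)$ from the frozen input with bias $d_*$.
By the two formulas in Eq.~(\ref{F}), the map $F$ differs from $F^\circ$ by the same order in $C^1$.
Let $y_j$ be the successive spike times of a neuron after the transient, in the clock of Lemma~\ref{lem3}(ii).
Put $\phi_j=2\pi q\nu(y_j-jT)+\theta$.
Inverting Eq.~(\ref{normal}), we obtain
\begin{equation}
\phi_{j+1}=\phi_j-\sigma[\sin\phi_j+G_j(\phi_j)],\qquad\sigma=2\pi q\nu A\epsilon^n.\label{phase}
\end{equation}
The functions $G_j$ are the same for all neurons, and $G_{j+1}(\phi)=G_j(\phi+2\pi q)$.
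Their $C^1$ norms are $O(\epsilon+(W+|d-d_*|)/\epsilon^n)$.
We choose the constants so that these norms and $\sigma$ are at most $1/10$.

Each interval $|\phi-2\pi l|\le\pi/3$, with $l\in\mathbb Z$, is then mapped into itself with slope in $(0,1-2\sigma/5]$.
On each interval $|\phi-\pi-2\pi l|\le\pi/3$, the slope is at least $1+2\sigma/5$, so at most one orbit stays there forever.
At all other points, an orbit moves by at least $\sigma/2$ per step toward the nearest contracting interval.
Thus all but finitely many neurons enter contracting intervals, and those in the same interval approach each other exponentially.
The intervals $l$ and $l+q$ give the same limiting train, with its spikes renumbered.
Hence there are $q$ trains.
Their mean period is $T$, because $\phi_j$ and $y-t$ are bounded.
\end{proof}

\section{Summary and discussion}\label{sec5}
We have determined, up to constant factors, the amplitude at which a resonance of two sinusoidal inputs synchronizes an infinite integrate-and-fire network with weak, slow excitation.
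For incommensurate inputs and a nondegenerate lowest resonance of order $n$, the deciding quantity is $\epsilon^n/W$.
There are two cases for small $\epsilon$:
\begin{enumerate}
\item[(1)] When $\epsilon^n/W$ is small, the recurrent input cancels the resonance. Every admissible initial state approaches the same asynchronous response, and the firing rate is strictly increasing in the bias.
\item[(2)] When $\epsilon^n/W$ is large, there is an interval of biases on which the firing rate is locked. The neurons gather into at most $q$ clusters, and for $q=1$ the synchrony is complete.
\end{enumerate}

A constant effective input corresponds to dropping the term $W(s-\nu)$.
The proof of Theorem~\ref{th2}(b) then needs no lower bound on $\epsilon$, so that approximation predicts synchrony at arbitrarily small amplitudes.
The threshold is produced entirely by the oscillating part of the recurrent input.
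Equation (\ref{exact}) shows its origin.
To cancel a resonant term of size $\epsilon^n$, the firing rate must be modulated by an amount of order $\epsilon^n/W$, and a firing rate cannot become negative.

Theorem~\ref{th1} does not require periodicity.
For weak coupling and any input with $\|J\|_9\le cW$, the population forgets its initial state, although the neurons do not align their spikes.
For any coupling that satisfies Eq.~(\ref{S}), the same conclusion holds locally.

Several questions remain open.
We have not described the range between $cW^{1/n}$ and $CW^{1/n}$, or proved global attraction for couplings that are not small.
The number of derivatives in Eq.~(\ref{screen}) is not optimized, although Eq.~(\ref{exact}) shows that some smoothness is needed for a bounded response.
Instantaneous synapses and delta-pulse inputs, as used in Ref.~\cite{HA}, are outside our assumptions, and so are finite and heterogeneous networks.

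Finally, we compare the result with the theory of circle maps.
There, a smooth invariant density is constructed by dividing by $1-e^{-i\omega T}$, and resonant frequencies must be excluded.
In the network, Eq.~(\ref{factor}) replaces this divisor by $1-m(i\omega)e^{-i\omega T}$, whose modulus is at least $cW/\omega^2$ at high frequencies.
This lower bound plays the role of a Diophantine condition, but it holds for all input periods.

\end{document}
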